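\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[top=3cm,bottom=2cm,right=2cm,left=2cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem*{rk}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Sj}{\mathrm{S}}
\newcommand{\Ss}{\mathrm{S}_{\mathrm{sum}}}
\newcommand{\SjNS}{\mathrm{S}^{\mathrm{NS}}}
\newcommand{\SsNS}{\mathrm{S}^{\mathrm{NS}}_{\mathrm{sum}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\topk}{top}

\title{\bfseries Broadcast Channel Coding: Approximation Thresholds and Extremal Non-Signaling Advantage}
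\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well the best code for one use of an explicitly given two-receiver broadcast channel can be approximated in polynomial time. When one receiver has a fixed number $k$ of messages, we show that the optimal approximation ratio is exactly $(1-e^{-1})/k$, unless $\mathrm{P}=\mathrm{NP}$. In particular, the general problem is \textrm{NP}-hard to approximate within any constant, which answers a question of Fawzi and Ferm\'e. The latter conclusion holds even for semi-deterministic channels and for degraded channels.

We obtain two further thresholds, assuming that \textsc{3Sat} with $n$ clauses has no randomized algorithm running in time $2^{O(n^{0.95})}$. For the average of the two receivers' success probabilities, the optimal ratio is exactly $e^{-1}$. For channels with at most $m$ outputs per receiver that admit a code of constant success probability, the best success probability that an efficient algorithm can guarantee is $m^{-1/2}$, up to polylogarithmic factors.

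Finally, we determine unconditionally the worst ratio between the unassisted and the non-signaling assisted success probabilities. It equals the algorithmic threshold in the first two settings. In terms of $m$, it is $m^{-2/3}$ up to polylogarithmic factors, whereas we achieve the approximation ratio $\tilde\Omega(m^{-3/5})$ on all instances.
\end{abstract}

\section{Introduction}
In a broadcast channel~\cite{Cover72}, a single input has to carry separate messages to two receivers, each of whom sees its own noisy output. Given the table of transition probabilities of such a channel $W$ and two numbers of messages $k_1,k_2$, the coding problem asks for the encoder and decoders that succeed most often. There are two standard objectives. The joint success probability $\Sj(W,k_1,k_2)$ requires both messages to be recovered. The sum success probability $\Ss(W,k_1,k_2)$ averages the individual success probabilities of the two receivers.

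For a single receiver, the problem is completely understood. Barman and Fawzi~\cite{BF18} gave a $(1-e^{-1})$-approximation algorithm and deduced from the work of Feige~\cite{Feige98} that no better ratio is possible unless $\mathrm{P}=\mathrm{NP}$. The same constant has a second meaning. If the parties share arbitrary non-signaling correlations, the optimal success probability becomes a linear program, which coincides with the meta-converse of finite blocklength information theory~\cite{PPV10,Matthews12}. The worst ratio between the unassisted and assisted values is again $1-e^{-1}$~\cite{BF18}.

Fawzi and Ferm\'e~\cite{FF24} initiated the corresponding study for broadcast channels. For deterministic channels, they found a constant-ratio algorithm and used its analysis to show that non-signaling assistance leaves the capacity region unchanged. For general channels, they proved that an algorithm which sees the channel only through value queries cannot do substantially better than $m^{-1/2}$, where $m$ is an output alphabet size. As they point out, their instances become easy once the channel is given explicitly. They asked whether non-signaling assistance can enlarge the capacity region, what the best approximation ratio is, and how the two matters are connected. They singled out \textrm{NP}-hardness within every constant ratio as an open problem, and proposed semi-deterministic and degraded channels as the next classes for which to seek algorithms.

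The capacity question has since been settled by Yao and Jafar. Non-signaling assistance can enlarge the capacity region~\cite{YJ25}, and the assisted region is always Sato's region~\cite{YJ26}. To our knowledge, the algorithmic questions have remained open, and the strongest hardness result for explicitly given channels was still the ratio $1-e^{-1}$ inherited from the point-to-point case.

\paragraph{Contributions}
Our first result is the exact approximability of the joint success probability in terms of the number of messages. One can always ignore a receiver and let it guess. If that receiver has $k$ messages, this gives the ratio $(1-e^{-1})/k$. We prove that for every fixed $k$ it is \textrm{NP}-hard to do better, even when a zero-error code exists; see Theorem~\ref{theo:NP}. For semi-deterministic channels and for physically degraded channels, it is \textrm{NP}-hard to beat $1/k$, so neither class has a constant-ratio algorithm unless $\mathrm{P}=\mathrm{NP}$.

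We then let both numbers of messages grow. Here our hardness results assume that \textsc{3Sat} with $n$ clauses has no randomized algorithm running in time $2^{O(n^{0.95})}$ (Hypothesis~\ref{hyp}). The sum success probability can be approximated within $e^{-1}$ and no better; see Theorems~\ref{theo:one} and~\ref{theo:hardsum}. Let $m$ be the size of the larger output alphabet. Whenever a code with constant joint success probability exists, we find one with joint success probability $\tilde\Omega(m^{-1/2})$, and this is optimal up to polylogarithmic factors; see Theorems~\ref{theo:sqrt} and~\ref{theo:hardsqrt}. With no promise on the optimum, we obtain the ratio $\tilde\Omega(m^{-3/5})$. In the restricted setting of the value query bound of~\cite{FF24} we obtain $\tilde\Omega(m^{-1/3})$, so that bound does not extend to explicit channels in that setting; see Theorem~\ref{theo:ratio}.

Finally, Theorem~\ref{theo:NS} determines, with no complexity assumption, the largest advantage that non-signaling assistance can provide. Table~\ref{tab} compares the answers. The coincidence found in~\cite{BF18} persists for both exact constants. It fails by a polynomial factor when the ratio is measured against the alphabet size.

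\begin{table}[h]
\centering\small
\begin{tabular}{l|l|l|l}
Objective & Algorithm & Hard to improve on & Worst unassisted/assisted ratio\\ \hline
$\Sj$, with $k_2=k$ fixed & $(1-e^{-1})/k$ & $(1-e^{-1})/k$ & $(1-e^{-1})/k$\\
$\Ss$ & $e^{-1}$ & $e^{-1}$ & $e^{-1}$\\
$\Sj$, when $\Sj=\Omega(1)$ & $\tilde\Omega(m^{-1/2})$ & $\tilde O(m^{-1/2})$ & not applicable\\
$\Sj$, all instances & $\tilde\Omega(m^{-3/5})$ & $\tilde O(m^{-1/2})$ & $\tilde\Theta(m^{-2/3})$
\end{tabular}
\caption{Approximation ratios. Hardness assumes $\mathrm{P}\neq\mathrm{NP}$ in the first row and Hypothesis~\ref{hyp} in the others. A tilde hides powers of $\log m$.}
\label{tab}
\end{table}

\paragraph{Organization}
Section~\ref{sec:prelim} contains the definitions and the results that we quote. The algorithms are in Section~\ref{sec:algo}. Section~\ref{sec:NP} proves the \textrm{NP}-hardness results, and Section~\ref{sec:hard} proves those that rely on Hypothesis~\ref{hyp}. Section~\ref{sec:NS} treats non-signaling assistance. The origin of each borrowed technique is indicated where it is used.

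\section{Preliminaries}
\label{sec:prelim}

\subsection{Codes and Success Probabilities}
A broadcast channel $W:\X\to\Y_1\times\Y_2$ is given by a table of rational probabilities $W(y_1y_2|x)$. Its marginals are $W_1$ and $W_2$, and $W(D\times E|x)$ denotes the probability of a set of outputs. The channel is semi-deterministic if $y_1$ is a function of $x$. It is physically degraded if $W(y_1y_2|x)=W_1(y_1|x)W'(y_2|y_1)$ for some channel $W'$. We write $m:=\max(|\Y_1|,|\Y_2|)$ and assume that $m\geq2$. Since a decoder cannot produce more messages than it has outputs, we always take $k_b\leq|\Y_b|$ for $b\in\{1,2\}$. Logarithms are in base $2$, and $[k]:=\{1,\dots,k\}$.

\begin{definition}[Codes]
A code consists of inputs $x_{ij}\in\X$ for $(i,j)\in[k_1]\times[k_2]$, a partition $(D_i)_{i\in[k_1]}$ of $\Y_1$ and a partition $(E_j)_{j\in[k_2]}$ of $\Y_2$. Empty parts are allowed. Its \emph{value} is $\sum_{i,j}W(D_i\times E_j|x_{ij})$, and its joint success probability is its value divided by $k_1k_2$. Its sum success probability is:
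\[ \frac1{2k_1k_2}\sum_{i,j}\big(W_1(D_i|x_{ij})+W_2(E_j|x_{ij})\big)\ .\]
The maxima of these two probabilities over all codes are $\Sj(W,k_1,k_2)$ and $\Ss(W,k_1,k_2)$.
\end{definition}

Randomized codes do not increase these maxima. When constructing a code it is enough to give disjoint decoding sets, since the remaining outputs can be assigned arbitrarily. We omit the arguments of $\Sj$ and $\Ss$ when they are clear.

\subsection{Non-Signaling Assistance}
We only need the following description of the success probabilities $\SjNS\geq\Sj$ and $\SsNS\geq\Ss$ attainable when the three parties share a non-signaling box.

\begin{proposition}[Section 4.2 of~\cite{FF24}]
\label{prop:LP}
Consider the variables $p,r^1,r^2,r$ subject, for all values of the free indices, to:
\begin{gather*}
\sum_xr_{x,y_1,y_2}=1\ ,\qquad \sum_xr^1_{x,y_1}=k_2\ ,\qquad \sum_xr^2_{x,y_2}=k_1\ ,\qquad \sum_xp_x=k_1k_2\ ,\\
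0\leq r_{x,y_1,y_2}\leq r^b_{x,y_b}\leq p_x\quad(b=1,2)\ ,\qquad p_x-r^1_{x,y_1}-r^2_{x,y_2}+r_{x,y_1,y_2}\geq0\ .
\end{gather*}
Then $\SjNS$ is the maximum of $\frac1{k_1k_2}\sum_{x,y_1,y_2}W(y_1y_2|x)r_{x,y_1,y_2}$. Moreover, $\SsNS$ is the maximum of $(\sigma_1+\sigma_2)/2$, where $\sigma_b:=\frac1{k_1k_2}\sum_{x,y}W_b(y|x)r^b_{x,y}$.
\end{proposition}

\subsection{Hard Problems}
Each of the next three propositions describes a polynomial-time reduction whose input is a \textsc{3Sat} formula $\varphi$.

\begin{proposition}[Label cover~\cite{ALMSS98,Raz98}]
\label{prop:LC}
For every $\delta>0$, there are alphabets $\Sigma,\Sigma'$ and a reduction producing a biregular bipartite graph with sides $U,V$ and a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge. Labels $a_u\in\Sigma$ and $b_v\in\Sigma'$ satisfy the edge $uv$ if $\pi_{uv}(a_u)=b_v$. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $\delta$ of them.
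\end{proposition}

\begin{proposition}[Coverage~\cite{Feige98,FLT04}; Proposition 3.2 of~\cite{EFS24}]
\label{prop:cover}
For every $\eps>0$, there is a reduction producing an integer $\kappa$, a set $\Omega$ and a family $\mathcal F$ of subsets of $\Omega$, each of size $|\Omega|/\kappa$. If $\varphi$ is satisfiable, some $\kappa$ members of $\mathcal F$ partition $\Omega$. Otherwise, for every $t$, any $t$ members cover at most a fraction $1-e^{-t/\kappa}+\eps$ of $\Omega$.
\end{proposition}

The statement in~\cite{EFS24} is for $t/\kappa$ below an arbitrary constant. This suffices, because the bound is trivial when $e^{-t/\kappa}\leq\eps$.

\begin{proposition}[\cite{Dinur07}; Theorem 6 of~\cite{Man26}]
\label{prop:PCP}
There are constants $\gamma,d>0$ and a reduction mapping a formula $\varphi$ with $n_0$ clauses to a \textsc{3Sat} formula $\psi$ with $n\leq n_0(\log n_0)^{O(1)}$ variables, each occurring in at least one and at most $d$ clauses. If $\varphi$ is satisfiable, so is $\psi$. Otherwise, every assignment violates at least $\gamma n$ clauses of $\psi$.
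\end{proposition}

\begin{hypothesis}
\label{hyp}
No randomized algorithm with error probability at most $1/3$ decides \textsc{3Sat} on formulas with $n_0$ clauses in time $2^{O(n_0^{0.95})}$.
\end{hypothesis}

The Almost-Exponential Time Hypothesis of Manurangsi~\cite{Man26}, taken for randomized algorithms, gives this statement for every exponent below $1$. We do not use the original Exponential Time Hypothesis, whose refutation is reported in~\cite{Man26}.

\subsection{Random Words and Sparse Graphs}
We identify a word $h\in[q]^s$ with the set $\{(t,h_t):t\in[s]\}\subseteq[s]\times[q]$.

\begin{definition}[Word channel]
\label{defi:word}
Let $G$ be a bipartite graph and let $s,q_1,q_2$ be integers. Put $\Y_b:=[s]\times[q_b]$, and give each vertex $v$ on side $b$ an independent uniformly random word $H_v\subseteq\Y_b$. The inputs of the word channel of $G$ are the edges of $G$. On input $vw$, its two outputs are independent and uniform in $H_v$ and $H_w$.
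\end{definition}

The following list-decoding estimate says that a small set of outputs has a large intersection with few words. We write $z_+:=\max(z,0)$.

\begin{proposition}
\label{prop:words}
Let $H_1,\dots,H_N$ be independent uniformly random words in $[q]^s$. Put $m:=sq$ and $T:=\lceil\log(8Nm)\rceil$. With probability at least $1-1/m$, every $P\subseteq[s]\times[q]$ with $|P|\leq q$ satisfies:
\[ \sum_{v}\big(|H_v\cap P|-T\big)_+\leq T|P|\ .\]
\end{proposition}
\begin{proof}
Fix a nonempty $P$ and a nonempty $I\subseteq[N]$. The variable $X:=\sum_{v\in I}|H_v\cap P|$ is a sum of independent Bernoulli variables, with mean $|I||P|/q\leq|I|$. Hence $\E[2^X]\leq e^{|I|}$, and $X>T(|I|+|P|)$ has probability at most $e^{|I|}2^{-T(|I|+|P|)}$. The sum of these bounds over all $I$ and $P$ is at most:
\[ \sum_{a\geq1}\big(eN2^{-T}\big)^a\sum_{b\geq1}\big(m2^{-T}\big)^b\leq\frac1m\ .\]
If none of these events occurs, the claim follows by taking $I=\{v:|H_v\cap P|>T\}$.
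\end{proof}

\begin{definition}[Sparse graph]
A graph is $(K,\Delta)$-sparse if each of its nonempty subgraphs with at most $K$ vertices has a vertex of degree at most $\Delta$.
\end{definition}

Let $G$ be $(K,\Delta)$-sparse, and let $\alpha\geq0$ be a function supported on at most $K$ of its vertices. Remove the vertices of the support one at a time, always taking one of current degree at most $\Delta$, and charge each edge to the endpoint removed first. This gives:
\begin{equation}
\label{eq:sparse}
\sum_{vw\in G}\alpha(v)\alpha(w)\leq\Delta\cdot\max_v\alpha(v)\cdot\sum_v\alpha(v)\ .
\end{equation}

\section{Approximation Algorithms for General Broadcast Channels}
\label{sec:algo}

\subsection{Serving One Receiver at a Time}

\begin{theorem}
\label{theo:one}
In polynomial time, one can find a code with joint success probability at least $\frac{1-e^{-1}}{\min(k_1,k_2)}\SjNS$, and a code with sum success probability at least $e^{-1}\SsNS$.
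\end{theorem}

We round the linear program by random coding, as in~\cite{BF18}. The additional ingredient is to give the messages different priorities, so that the sender can serve the receiver whose message is better protected.

\begin{proof}
Take an optimal solution of the relevant program in Proposition~\ref{prop:LP}. Draw $x_1,\dots,x_{k_1}$ independently from the distribution $p/(k_1k_2)$. Then mark each pair $(i,y)\in[k_1]\times\Y_1$ independently with probability $r^1_{x_i,y}/p_{x_i}$. Put $y$ in $D_i$ if $i$ is the smallest index such that $(i,y)$ is marked. For a fixed $y$, the marks are independent over $i$ and each has probability $1/k_1$. Therefore:
\begin{equation}
\label{eq:priority}
\E\big[W_1(D_i|x_i)\big]=\sigma_1(1-1/k_1)^{i-1}\ .
\end{equation}

For the joint objective, let $E_1=\Y_2$ and $x_{ij}=x_i$. By~\eqref{eq:priority}, the expected value is at least $(1-e^{-1})k_1\sigma_1$. Since $r\leq r^1$, we have $\sigma_1\geq\SjNS$. This gives the ratio $(1-e^{-1})/k_2$, and the receivers can be exchanged.

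For the sum objective, construct $x'_j$ and $E_j$ in the same way for the second receiver. On messages $(i,j)$, the sender draws $u$ uniformly in $(\frac{i-1}{k_1},\frac i{k_1}]$ and $v$ uniformly in $(\frac{j-1}{k_2},\frac j{k_2}]$. It sends $x_i$ if $u<v$, and $x'_j$ otherwise. For uniform messages, $u$ and $v$ are independent and uniform in $(0,1]$. Let $a(u):=(1-1/k_1)^{\lceil k_1u\rceil-1}$. For $v\in[\frac i{k_1},\frac{i+1}{k_1}]$, we have:
\[ 1-\int_0^va(u)\,du=\Big(1-\frac1{k_1}\Big)^i\Big(1-\Big(v-\frac i{k_1}\Big)\Big)\leq e^{-v}\ .\]
By~\eqref{eq:priority}, the first receiver thus succeeds with expected probability at least $\sigma_1\int_0^1(1-e^{-v})\,dv=e^{-1}\sigma_1$. Likewise, the second succeeds with expected probability at least $e^{-1}\sigma_2$.

Both lower bounds are weighted sums of terms $W_1(D_i|x_i)$ and $W_2(E_j|x'_j)$. Their conditional expectations are explicit sums of products, so the codewords and then the marks can be fixed deterministically. Finally, one takes the best input for each pair of messages.
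\end{proof}

\subsection{Greedy Construction of a Decoder}
When both $k_1$ and $k_2$ are large, the two receivers have to be served together. We will build the first decoder greedily and choose the second at random. The random step is the one used in~\cite{FF24} for deterministic channels, with weights added. For a function $c\geq0$, let $\topk_k(c)$ be the sum of its $k$ largest values.

\begin{proposition}
\label{prop:partition}
Given functions $c_1,\dots,c_n:\Y\to\mathbb Q_+$ and $k\leq|\Y|$, one can find in polynomial time a partition $P_1,\dots,P_k$ of $\Y$ such that, with $\max\emptyset:=0$:
\[ \sum_{a=1}^n\sum_{j=1}^k\max_{y\in P_j}c_a(y)\geq(1-e^{-1})\sum_{a=1}^n\topk_k(c_a)\ .\]
\end{proposition}
\begin{proof}
Assign the elements to parts independently and uniformly. Fix $a$, and let $r(t):=\min(k,|\{y:c_a(y)>t\}|)$. The expected number of parts that contain a $y$ with $c_a(y)>t$ is at least $k(1-(1-1/k)^{r(t)})\geq(1-e^{-1})r(t)$. Integrating over $t\geq0$ proves the bound in expectation, as $\int r(t)\,dt=\topk_k(c_a)$. The same integration over thresholds computes the conditional expectations, which makes the choice deterministic.
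\end{proof}

For $D\subseteq\Y_1$, define:
\[ c_D(y_2):=\max_xW(D\times\{y_2\}|x)\ ,\qquad g(D):=\topk_{k_2}(c_D)\ .\]
The function $g$ is nondecreasing and efficiently computable. Given disjoint sets $D'_1,\dots,D'_{k_1}\subseteq\Y_1$, Proposition~\ref{prop:partition} applied to the functions $c_{D'_i}$ completes them into a code of value at least:
\begin{equation}
\label{eq:complete}
(1-e^{-1})\sum_ig(D'_i)\ .
\end{equation}

For a family $\mathcal A$ of subsets of $\Y_1$, the procedure $\textsc{Greedy}(\mathcal A)$ starts with $U=\emptyset$ and runs for $k_1$ rounds. In round $i$, it chooses $A\in\mathcal A$ maximizing $g(A\setminus U)$, sets $D'_i:=A\setminus U$ and adds $D'_i$ to $U$. It then completes the code as in~\eqref{eq:complete}.

\begin{proposition}
\label{prop:greedy}
Suppose that the members of $\mathcal A$ have size at most $a$. Let $(B_\tau)_{\tau\in\Gamma}$ be a finite collection of sets, each contained in a member of $\mathcal A$. Let $M:\Y_1\to[0,\mu]$ be a weight function whose total weight satisfies $\|M\|\leq2a\mu k_1$. Assume that:
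\begin{enumerate}
\item each $y\in\Y_1$ lies in $B_\tau$ for at least $M(y)$ indices $\tau$;
\item $g(B)\geq\beta\sum_{y\in B}M(y)$ whenever $B$ is a subset of some $B_\tau$.
\end{enumerate}
Then $\textsc{Greedy}(\mathcal A)$ returns a code of value at least $\displaystyle(1-e^{-1})\frac{\beta\|M\|^3}{8a\mu|\Gamma||\Y_1|}$.
\end{proposition}
\begin{proof}
At the start of each of the first $\lceil\|M\|/(2a\mu)\rceil\leq k_1$ rounds, the set $U$ has weight at most $\|M\|/2$. By the two assumptions and the Cauchy--Schwarz inequality, the set chosen in such a round satisfies:
\[ g(D'_i)\geq\frac1{|\Gamma|}\sum_\tau g(B_\tau\setminus U)\geq\frac\beta{|\Gamma|}\sum_{y\notin U}M(y)^2\geq\frac{\beta\|M\|^2}{4|\Gamma||\Y_1|}\ .\]
Summing over these rounds and using~\eqref{eq:complete} gives the result.
\end{proof}

\subsection{Guarantees in Terms of the Alphabet Size}

\begin{theorem}
\label{theo:sqrt}
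In polynomial time, one can find a code with joint success probability $\displaystyle\Omega\Big(\frac{\Sj^3}{\sqrt m\,\log^6m}\Big)$.
\end{theorem}

\begin{theorem}
\label{theo:ratio}
Let $s_2:=|\Y_2|/k_2$. There is a polynomial-time algorithm for the joint success probability with approximation ratio $\Omega\big((|\Y_1|s_2^2)^{-1/3}/\log^4m\big)$. Consequently, the ratio $\Omega(m^{-1/3}/\log^4m)$ is achievable when $k_2=|\Y_2|$, and the ratio $\Omega(m^{-3/5}/\log^4m)$ is achievable in general.
\end{theorem}

In both algorithms, the candidate decoding sets are level sets of the channel. This is analogous to the use of neighborhoods as candidates in algorithms for dense subgraphs~\cite{BCCFV10}. Let $\Theta$ be the set of powers of two in $[\frac1{8m^3},\frac12]$. It has $O(\log m)$ elements, and the intervals $(\theta,2\theta]$ for $\theta\in\Theta$ cover $(\frac1{4m^3},1]$. In the two proofs, $x_{ij},D_i,E_j$ denotes an optimal code. Its value is at least $1$, so $\Sj\geq m^{-2}$.

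\begin{proof}[Proof of Theorem~\ref{theo:sqrt}]
If $\min(k_1,k_2)\leq\sqrt m$, we use Theorem~\ref{theo:one}. Otherwise, define:
\[ A_b^\theta(x):=\{y\in\Y_b:\theta<W_b(y|x)\leq2\theta\}\ ,\qquad\text{so that }|A_b^\theta(x)|\leq1/\theta\ .\]
For each $\theta\in\Theta$, run \textsc{Greedy} on $\{A_1^\theta(x):x\in\X\}$. Do the same with the receivers exchanged, and keep the best code.

For each $b$ and $x$, the outputs with $W_b(y|x)\leq\frac1{4m^3}$ have total probability at most $\Sj/4$. Hence there are $\theta_1,\theta_2\in\Theta$ such that the sets $B_{ij}:=D_i\cap A_1^{\theta_1}(x_{ij})$ and $B'_{ij}:=E_j\cap A_2^{\theta_2}(x_{ij})$ satisfy:
\[ \eta:=\frac1{k_1k_2}\sum_{i,j}W(B_{ij}\times B'_{ij}|x_{ij})=\Omega\big(\Sj/\log^2m\big)\ .\]
By symmetry, assume that $\theta_1\leq\theta_2$. We apply Proposition~\ref{prop:greedy} with $\Gamma=[k_1]\times[k_2]$, $a=1/\theta_1$, $\mu=k_2$ and:
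\[ M(y):=\sum_{j\,:\,y\in B_{ij}}\frac{W(\{y\}\times B'_{ij}|x_{ij})}{2\theta_1}\qquad\text{for }y\in D_i\ .\]
Each term is at most $1$, which gives the first assumption. Also, $\|M\|=\eta k_1k_2/(2\theta_1)\leq2a\mu k_1$.

Now let $B\subseteq D_i$. Each nonempty $B'_{ij}$ has at most $1/\theta_2$ elements, so it contains a $y_2$ with $c_B(y_2)\geq\theta_2W(B\times B'_{ij}|x_{ij})$. These outputs are distinct for distinct $j$. The second assumption therefore holds with $\beta=2\theta_1\theta_2$. After dividing the resulting value by $k_1k_2$, we get a joint success probability of at least:
\[ (1-e^{-1})\frac{\theta_2}{\theta_1}\cdot\frac{\eta^3k_1}{32m}\geq(1-e^{-1})\frac{\eta^3}{32\sqrt m}\ .\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:ratio}]
Let $V\geq1$ be the optimal value. For $\theta\in\Theta$, $i\in[k_1]$ and $y_2\in E_j$, put:
\[ A^\theta_{i,y_2}:=\{y_1:W(y_1y_2|x_{ij})>\theta\}\ ,\qquad B^\theta_{i,y_2}:=A^\theta_{i,y_2}\cap D_i\ .\]
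The value $V$ is a sum of at most $m^2$ entries of $W$. Those not exceeding $\frac1{2m^2}$ contribute at most $V/2$, so $V/2\leq\sum_{\theta\in\Theta}2\theta\sum_{i,y_2}|B^\theta_{i,y_2}|$.

Fix the $\theta$ with the largest term and drop it from the notation. Group the pairs $(i,y_2)$ with $B_{i,y_2}\neq\emptyset$ dyadically by $|B_{i,y_2}|$ and $|A_{i,y_2}|$, and keep the group with the largest contribution. Then group the indices $i$ dyadically by their number of remaining pairs, and again keep the largest contribution. We obtain a set $\Gamma$ of pairs and powers of two $\sigma,a,\mu\geq1$ such that:
\begin{itemize}
\item $\sigma\leq|B_\tau|<2\sigma$ and $a/2<|A_\tau|\leq a$ for every $\tau\in\Gamma$;
\item each index $i$ occurring in $\Gamma$ occurs more than $\mu/2$ and at most $\mu$ times;
\item $\theta\sigma|\Gamma|=\Omega(V/\log^4m)$.
\end{itemize}
We construct three codes, of values $V_1,V_2,V_3$. We will use that $g(D)\geq\frac1{s_2}\sum_{y_2}c_D(y_2)$.
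\begin{enumerate}
\item Take $D'_1=\Y_1$ and apply the $(1-e^{-1})$-approximation of~\cite{BF18} to $W_2$. If $(i,y_2)\in\Gamma$ and $y_2\in E_j$, then $W_2(y_2|x_{ij})\geq\theta a/2$. So any $i$ occurring in $\Gamma$ satisfies $\sum_jW_2(E_j|x_{ij})\geq\theta a\mu/4$. Hence $V_1=\Omega(\theta a\mu)$.

\item Partition $\Y_1$ into $k_1$ parts by applying Proposition~\ref{prop:partition} to the functions $y_1\mapsto\max_xW(y_1y_2|x)$, indexed by $y_2$. For a fixed $y_2$, the sets $B_{i,y_2}$ with $(i,y_2)\in\Gamma$ are nonempty and disjoint, and there are at most $k_1$ of them. Thus the parts satisfy $\sum_{i,y_2}c_{D'_i}(y_2)\geq(1-e^{-1})\theta|\Gamma|$. Completing the code by~\eqref{eq:complete} gives $V_2=\Omega(\theta|\Gamma|/s_2)$.

\item Run \textsc{Greedy} on the family of all sets $\{y_1:W(y_1y_2|x)>\theta\}$ of size at most $a$, where $x$ and $y_2$ vary. The algorithm tries all $O(\log^2m)$ choices of $(\theta,a)$. Let $M(y):=|\{\tau\in\Gamma:y\in B_\tau\}|$. Then $M\leq\mu$ and $\sigma|\Gamma|\leq\|M\|\leq a\mu k_1$. For $B\subseteq D_i$, we have:
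\[ \sum_{y_2}c_B(y_2)\geq\sum_{y_2\,:\,(i,y_2)\in\Gamma}\theta|B\cap B_{i,y_2}|=\theta\sum_{y\in B}M(y)\ .\]
Proposition~\ref{prop:greedy} with $\beta=\theta/s_2$ gives $V_3=\Omega\big(\theta\sigma^3|\Gamma|^2/(s_2a\mu|\Y_1|)\big)$.
\end{enumerate}
Multiplying the three bounds yields $V_1V_2V_3=\Omega\big((\theta\sigma|\Gamma|)^3/(|\Y_1|s_2^2)\big)$, so the best of the three codes has the announced ratio. For the last claim, use Theorem~\ref{theo:one} if $k_2\leq m^{3/5}$. Otherwise $s_2\leq m^{2/5}$, and $(|\Y_1|s_2^2)^{1/3}\leq m^{3/5}$.
\end{proof}

\section{\textrm{NP}-Hardness of Approximation}
\label{sec:NP}

\begin{theorem}
\label{theo:NP}
Fix $k\geq2$ and $\eps>0$. Given $W$ and $k_1$, it is \textrm{NP}-hard to distinguish $\Sj(W,k_1,k)=1$ from:
\begin{enumerate}
\item $\Sj(W,k_1,k)\leq(1-e^{-1})/k+\eps$, for general channels;
\item $\Sj(W,k_1,k)\leq1/k+\eps$, for semi-deterministic channels;
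\item $\Sj(W,k_1,k)\leq1/k+\eps$, for physically degraded channels.
\end{enumerate}
\end{theorem}

\begin{corollary}
Assume that $\mathrm P\neq\mathrm{NP}$. For fixed $k_2=k\geq2$, the best constant approximation ratio for $\Sj$ is $(1-e^{-1})/k$. For unrestricted $k_1,k_2$, no constant ratio is achievable for $\Sj$, and no constant ratio above $1/2$ is achievable for $\Ss$, even on semi-deterministic or physically degraded channels.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{theo:one} and~\ref{theo:NP} with the union bound $\Ss\leq(1+\Sj)/2$.
\end{proof}

In the reduction, the message of the first receiver forces the sender to choose a state $c$, and this state interferes with the output of the second receiver. Cancelling the interference for more than a small fraction of the states requires solving a label cover instance. The next proposition builds the second receiver's channel. It uses the partition systems of Feige~\cite{Feige98}, as does the hardness proof for welfare maximization in~\cite{KLMM08}.

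\begin{proposition}
\label{prop:state}
Fix $k\geq2$ and $\eps\in(0,1)$. From a formula $\varphi$, one can compute in polynomial time sets $C,A,Z$, distributions $Q(\cdot|c,a,j)$ on $Z$ for $(c,a,j)\in C\times A\times[k]$, and distributions $\nu_c$ on $Z$ with $Q(\cdot|c,a,j)\leq k\nu_c$, such that the following holds.
\begin{enumerate}
\item If $\varphi$ is satisfiable, there are a partition $(E_j)_{j\in[k]}$ of $Z$ and elements $a_c\in A$ such that $Q(E_j|c,a_c,j)=1$ for all $c$ and $j$.
\item Otherwise, for every partition $(E_j)_{j\in[k]}$ of $Z$, there is a probability vector $(\lambda_j)_{j\in[k]}$ such that all but at most $\eps|C|$ states $c$ satisfy $Q(E_j|c,a,j')\leq\lambda_j+\eps$ for all $a,j,j'$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\tau:=\eps^2/3$ and $L:=\lceil k^2/\tau^2\rceil$. Apply Proposition~\ref{prop:LC} with $\delta:=\tau^3/k$, and put $Z:=V\times[k]^{\Sigma'}$. For $u\in U$, let $\nu_u$ be the law of $(v,z)$, where $v$ is a uniform neighbor of $u$ and $z$ is independent and uniform. For $a\in\Sigma$, let $Q_0(\cdot|u,a,j)$ be this law conditioned on $z_{\pi_{uv}(a)}=j$. Then $Q_0(\cdot|u,a,j)\leq k\nu_u$.

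Take $C:=U^L$ and $A:=\Sigma^L$. For $c=(u_1,\dots,u_L)$ and $a=(a_1,\dots,a_L)$, define:
\[ Q(\cdot|c,a,j):=\frac1L\sum_tQ_0(\cdot|u_t,a_t,j)\ ,\qquad\nu_c:=\frac1L\sum_t\nu_{u_t}\ .\]
If a labeling $(a_u),(b_v)$ satisfies all edges, the first property holds with $a_c:=(a_{u_1},\dots,a_{u_L})$ and $E_j:=\{(v,z):z_{b_v}=j\}$.

Suppose now that $\varphi$ is unsatisfiable, and fix a partition $(E_j)$. Let $f_{v,j}$ be the indicator function of $\{z:(v,z)\in E_j\}$. With $z$ uniform, define:
\[ \Lambda_v:=\big\{b\in\Sigma':\ \big|\E[f_{v,j}\mid z_b=j']-\E[f_{v,j}]\big|>\tau\text{ for some }j,j'\big\}\ .\]
The functions $\E[f_{v,j}\mid z_b]-\E[f_{v,j}]$, for $b\in\Sigma'$, are projections of $f_{v,j}$ onto mutually orthogonal subspaces. Their squared norms, summed over $b$ and $j$, are therefore at most $\sum_j\E[f_{v,j}]=1$. Each $b\in\Lambda_v$ contributes at least $\tau^2/k$ to this sum, so $|\Lambda_v|\leq k/\tau^2$.

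Let $\xi_u:=\max_{a\in\Sigma}\Pb_v(\pi_{uv}(a)\in\Lambda_v)$, where $v$ is a uniform neighbor of $u$. Label each $u$ by a maximizer, and each $v$ by a random element of $\Lambda_v$ when there is one. The expected fraction of satisfied edges is at least $\frac{\tau^2}k\E_u[\xi_u]$, so $\E_u[\xi_u]\leq\tau$.

By the definition of $\Lambda_v$, we have $Q_0(E_j|u,a,j')\leq\nu_u(E_j)+\tau+\xi_u$. With $\lambda_j:=\E_u[\nu_u(E_j)]$, it follows that for all $a,j,j'$:
\[ Q(E_j|c,a,j')-\lambda_j\leq\sum_{i=1}^k|\nu_c(E_i)-\lambda_i|+\tau+\frac1L\sum_t\xi_{u_t}\ .\]
For uniform $c$, each $\nu_c(E_i)$ is an average of $L$ independent variables in $[0,1]$ with mean $\lambda_i$. So the right-hand side has expectation at most $k/\sqrt L+2\tau\leq\eps^2$. Markov's inequality gives the second property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:NP}]
We prove the bounds with $O(k\eps)$ in place of $\eps$, which is enough. In all three channels, the input contains a triple $(c,a,j)$ and the second output is $z\sim Q(\cdot|c,a,j)$. When $\varphi$ is unsatisfiable and a code is fixed, we call a state \emph{bad} if it is one of the exceptions in Proposition~\ref{prop:state} for the second decoder $(E_j)$.
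\begin{enumerate}
\item Apply also Proposition~\ref{prop:cover} to $\varphi$. The input is $(c,a,j,F)$ with $F\in\mathcal F$. The first output is $(c,\omega)$, where $\omega$ is uniform in $F$ and independent of $z$. Let $k_1:=\kappa|C|$.

If $\varphi$ is satisfiable, let $F_1,\dots,F_\kappa$ partition $\Omega$. Encoding the messages $(c,t)$ and $j$ by $(c,a_c,j,F_t)$ gives a zero-error code.

Otherwise, fix a code and an index $j$. Let $n_c$ be the number of $i$ such that $x_{ij}$ has state $c$. The numbers $n_c$ have average $\kappa$. Since the sets $D_i$ are disjoint, Proposition~\ref{prop:cover} and concavity give:
\[ \sum_iW_1(D_i|x_{ij})\leq\kappa\sum_c\big(1-e^{-n_c/\kappa}+\eps\big)\leq(1-e^{-1}+\eps)k_1\ .\]
The terms of this sum with a given state add up to at most $\kappa$, so those with a bad state add up to at most $\eps k_1$. For the other terms, $W_2(E_j|x_{ij})\leq\lambda_j+\eps$. As the outputs are independent, summing over $j$ bounds the value by $(1+k\eps)(1-e^{-1}+\eps)k_1+k\eps k_1$. Dividing by $k_1k$ gives the claim.

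\item The input is $(c,a,j)$, the first output is $c$, and $k_1:=|C|$. The previous argument applies with $\kappa=1$ and the trivial bound $\sum_iW_1(D_i|x_{ij})\leq k_1$.

\item The input is $(c,a,j)$, the first output is $(c,z)$, and $k_1:=|C|$. The second output is a function of the first. If $\varphi$ is satisfiable, the code $(c,j)\mapsto(c,a_c,j)$ again has no error.

Otherwise, fix a code and an index $j$. The pairs $(i,j)$ whose state is not bad contribute at most $k_1(\lambda_j+\eps)$ to the value. Those whose state is bad contribute at most:
\[ \sum_{i\,:\,x_{ij}\text{ has a bad state}}W_1(D_i|x_{ij})\leq\sum_{c\text{ bad}}\ \sum_{z\in Z}k\nu_c(z)\leq k\eps k_1\ .\]
Summing over $j$ gives $\Sj\leq1/k+\eps+k\eps$.\qedhere
\end{enumerate}
\end{proof}

\section{Hardness of Approximation with Many Messages}
\label{sec:hard}

\begin{theorem}
\label{theo:hardsqrt}
Under Hypothesis~\ref{hyp}, no randomized polynomial-time algorithm can distinguish, for all sufficiently large $m$, between:
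\[ \Sj(W,k_1,k_2)\geq1-\frac1{\log m}\qquad\text{and}\qquad\Sj(W,k_1,k_2)\leq\frac{\log^{18}m}{\sqrt m}\ .\]
\end{theorem}

\begin{theorem}
\label{theo:hardsum}
Under Hypothesis~\ref{hyp}, for every $\eps\in(0,1/2)$, no randomized polynomial-time algorithm can distinguish $\Ss(W,k_1,k_2)=1$ from $\Ss(W,k_1,k_2)\leq e^{-1}+\eps$.
\end{theorem}

The success probabilities of a given code can be computed efficiently, so these theorems also limit algorithms that output codes. They match Theorems~\ref{theo:sqrt} and~\ref{theo:one} respectively.

In both reductions, the inputs of the channel are attached to the edges of a bipartite graph. A good code for both receivers then needs a dense subgraph. Throughout the section, $\psi$ is the formula with $n$ variables given by Proposition~\ref{prop:PCP}, $n$ is large, and $\ell:=2^{\lceil n^{1/4}\rceil}$. The channels are built in randomized time $2^{O(n^{0.9})}$ and have the required properties with probability $1-o(1)$. A polynomial-time distinguisher would therefore contradict Hypothesis~\ref{hyp}.

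\subsection{Bicliques Versus Sparse Graphs}
The graph below is a variant of Manurangsi's birthday construction~\cite{Man26}, and the first step of the analysis follows his count of bicliques. Subsampling that construction is due to Chalermsook et al.~\cite{CCK17}. We need negative instances whose small subgraphs have nearly linearly many edges. A statement of this type was derived in~\cite{MRS21} from a planted clique assumption, and we include a derivation from \textsc{3Sat}.

\begin{proposition}
\label{prop:graph}
In randomized time $2^{O(n^{0.9})}$, one can construct a bipartite graph $G$, each side of which is divided into $\ell$ classes, such that with probability $1-o(1)$:
\begin{enumerate}
\item if $\psi$ is satisfiable, $G$ contains a complete bipartite subgraph with one vertex in each class;
\item otherwise, $G$ is $(\ell^4,n^2)$-sparse.
\end{enumerate}
\end{proposition}
\begin{proof}
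Let $p$ be $n^{-0.1}$ rounded down to a power of two. A \emph{random set} contains each of the $2n$ literals independently with probability $p$. A \emph{conflict} is either a pair $\{z,\neg z\}$ or the set of negations of the literals of a clause.

Each class has $\lceil n(1-p)^{-n}\rceil$ vertices, and each vertex carries an independent random set. Two vertices on opposite sides are adjacent if neither set contains a conflict and no literal of one set has its negation in the other. The number $N$ of vertices per side is $2^{O(n^{0.9})}\leq2^n$, and $N(1-p)^n\leq2\ell n$.

Suppose that $\psi$ has a satisfying assignment. A random set consists only of true literals with probability $(1-p)^n$. Except with probability at most $2\ell e^{-n}$, every class has such a vertex, and these vertices form the required subgraph.

Suppose now that $\psi$ is unsatisfiable. For a set $L$ of literals, let $\mu(L)$ be the probability that a random set is conflict-free and contained in $L$. Let $L^*:=\{z:\neg z\notin L\}$, so that $|L|+|L^*|=2n$. We proceed in three steps.
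\begin{enumerate}
\item We show that, with $\lambda:=\gamma/(3d)$, every $L$ satisfies:
\begin{equation}
\label{eq:birthday}
\mu(L)\mu(L^*)\leq(1-p)^{2n}e^{-\lambda p^3n}\ .
\end{equation}
Take a maximal family of variable-disjoint conflicts, each contained in $L$ or in $L^*$, and let $t$ be its size. Call a variable \emph{free} if both its literals lie in $L$ or both lie in $L^*$. By maximality, every free variable occurs in the family. Every other variable has exactly one literal in $L\cap L^*$. Consider an assignment making all these literals true.

A violated clause either contains a free variable or has its conflict inside $L$. In both cases it shares a variable with the family. Thus $3td\geq\gamma n$, that is, $t\geq\lambda n$. If $t_1$ conflicts of the family lie in $L$, independence gives $\mu(L)\leq(1-p)^{2n-|L|}(1-p^3)^{t_1}$. Multiplying by the analogous bound for $L^*$ proves~\eqref{eq:birthday}.

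\item Let $D:=\lceil n^{1/3}\rceil$. We show that with probability $1-o(1)$, for every set $R$ of at most $\ell^4$ vertices on one side, at most $n|R|$ vertices have $D$ or more neighbors in $R$. By symmetry, take $R$ on the right side.

Put $\tau:=8^{-n/D}/N$. The probability that some $L$ with $\mu(L)\leq\tau$ contains the sets of $D$ conflict-free right vertices is at most $4^n(N\tau)^D=2^{-n}$. Condition on a right side for which this does not occur. Then the union $L$ of the sets of any $D$ conflict-free right vertices has $\mu(L)>\tau$. A given left vertex is adjacent to all $D$ of them with probability $\mu(L^*)$. By~\eqref{eq:birthday}, the expected number of left vertices with at least $D$ neighbors in $R$ is at most:
\[ \ell^{4D}\cdot N^2(1-p)^{2n}\,8^{n/D}e^{-\lambda p^3n}=\exp\big(O(n^{2/3})-\Omega(n^{0.7})\big)\leq\frac14\ .\]
The left vertices are independent, so this number reaches $n|R|$ with probability at most $4^{-n|R|}$. The union bound over nonempty $R$ gives a failure probability of at most $\sum_{r\geq1}N^r4^{-nr}=o(1)$.

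\item Suppose that a nonempty subgraph with at most $\ell^4$ vertices has minimum degree larger than $n^2$. Call its sides $L_0$ and $R_0$, with $|L_0|\geq|R_0|$. Form $R$ by keeping each vertex of $R_0$ independently with probability $\frac1{4n}$. The number of neighbors in $R$ of a vertex of $L_0$ is binomial with mean at least $n/4$, so it is at least $D$ with probability at least $1/2$. Taking expectations in the second step gives $|L_0|/2\leq n\,\E|R|=|R_0|/4$, a contradiction.\qedhere
\end{enumerate}
\end{proof}

\subsection{The Joint Success Probability}

\begin{proof}[Proof of Theorem~\ref{theo:hardsqrt}]
Let $W$ be the word channel of $G$ with $s=\ell$ and $q_1=q_2=q:=n\ell$. Take $k_1=k_2=\ell$. Then $m=n\ell^2$ and $2n^{1/4}\leq\log m\leq\sqrt n$.

Suppose that $\psi$ is satisfiable, and let $v_1,\dots,v_\ell,w_1,\dots,w_\ell$ be the complete bipartite subgraph. Encode $(i,j)$ by the edge $v_iw_j$. Let $D_i:=H_{v_i}\setminus\bigcup_{i'\neq i}H_{v_{i'}}$, and define $E_j$ similarly. Over the choice of the words, the expected error probability is at most $2\ell/q=2/n$. With probability $1-o(1)$, the error is therefore at most $n^{-1/2}\leq1/\log m$.

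Suppose that $\psi$ is unsatisfiable. With probability $1-o(1)$, the graph is $(\ell^4,n^2)$-sparse and the conclusion of Proposition~\ref{prop:words} holds on both sides, with $T\leq n$. Fix any code, and cut its decoding sets into pieces of size at most $q$. This can be done with at most $\ell+m/q=2\ell$ pieces on each side. With $P$ and $P'$ ranging over the pieces of the two sides, the value of the code is at most:
\[ \sum_{P,P'}\ \max_{vw\in G}\frac{|H_v\cap P|}s\cdot\frac{|H_w\cap P'|}s\ .\]
Put $\alpha_P(v):=(|H_v\cap P|-T)_+/s$. Both factors above are at most $1$, so their product is at most $2T/s+\alpha_P(v)\alpha_{P'}(w)$.

Let $\alpha(v)$ be the sum of $\alpha_P(v)$ over the pieces on the side of $v$. The pieces are disjoint, so $\alpha(v)\leq1$. Proposition~\ref{prop:words} gives $\sum_v\alpha(v)\leq2Tm/s=2Tn\ell$, where the sum is over both sides. Each nonzero $\alpha(v)$ is at least $1/s$, so $\alpha$ is supported on at most $2Tm\leq\ell^4$ vertices. By~\eqref{eq:sparse}, the value is at most:
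\[ 4\ell^2\cdot\frac{2T}s+\sum_{vw\in G}\alpha(v)\alpha(w)\leq8T\ell+2Tn^3\ell\leq3n^4\ell\ .\]
Hence $\Sj\leq3n^4/\ell=3n^{4.5}/\sqrt m\leq(\log^{18}m)/\sqrt m$.
\end{proof}

\subsection{The Sum Success Probability}
We first give a criterion under which the priority scheme of Theorem~\ref{theo:one} is essentially the best possible code. It will be used again in Section~\ref{sec:NS}.

\begin{proposition}
\label{prop:criterion}
Let $1/\eps\geq3$ be an integer, $|\Y_1|=|\Y_2|=m$ and $k_1=k_2=k$. Suppose that each $W_b(\cdot|x)$ is uniform on a set $H_b(x)$ of size $m/k$. Suppose also that each input $x$ is attached to an edge $v_1(x)v_2(x)$ of a $(4k/\eps^2,\Delta)$-sparse bipartite graph $G$, with $\Delta\geq1$. Assume that for $b=1,2$:
\begin{enumerate}
\item[(a)] any $r\leq k$ of the sets $H_b(x)$ cover at most $(1-e^{-r/k}+\eps)m$ outputs;
\item[(b)] $|H_b(x)\cap H_b(x')|\leq\eps^4m/k$ whenever $v_b(x)\neq v_b(x')$;
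\item[(c)] for each vertex $v$, the sets $H_b(x)$ with $v_b(x)=v$ cover at most $\eps^4m/\Delta$ outputs.
\end{enumerate}
Then $\Ss(W,k,k)\leq e^{-1}+5\eps$.
\end{proposition}
\begin{proof}
Fix a code and put $\nu(D):=k|D|/m$, so that $W_b(D|x)=\nu(D\cap H_b(x))$. The proof has two parts.
\begin{enumerate}
\item We show that few pairs of messages are delivered to both receivers. Call a message $i$ \emph{small} if $\nu(D_i)\leq1/\eps$. All but at most $\eps k$ messages are small. For a small $i$, let $\Lambda_i:=\{v_1(x):W_1(D_i|x)\geq\eps\}$. If $\Lambda_i$ contained $t:=2/\eps^2$ vertices, then (b) and inclusion--exclusion would give:
\[ \nu(D_i)\geq t\eps-t^2\eps^4/2=2/\eps-2>1/\eps\ .\]
So $|\Lambda_i|<2/\eps^2$. Let $\alpha(v)$ be the number of small $i$ with $v\in\Lambda_i$. Since the sets $D_i$ are disjoint, (c) gives $\alpha(v)\leq\eps^3k/\Delta$.

Make the same definitions for the second receiver. The total weight of $\alpha$ on both sides is at most $4k/\eps^2$, and so is the size of its support. By~\eqref{eq:sparse}, the number of pairs $(i,j)$ of small messages with $W_1(D_i|x_{ij})\geq\eps$ and $W_2(E_j|x_{ij})\geq\eps$ is at most $\sum_{vw\in G}\alpha(v)\alpha(w)\leq4\eps k^2$.

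Thus, for all but at most $6\eps k^2$ pairs, one of the two receivers succeeds with probability less than $\eps$. Put $g_i:=\max_xW_1(D_i|x)$ and $g'_j:=\max_xW_2(E_j|x)$. With $I,J$ independent and uniform in $[k]$, twice the sum success probability is at most $\E[\max(g_I,g'_J)]+7\eps$.

\item We bound this expectation. Let $U,U'$ be uniform in $[0,1]$, with $I,J,U,U'$ independent. Fix $t\geq0$, and let $u$ be the fraction of indices $i$ with $g_i>t$. Applying (a) to inputs that attain these maxima $g_i$, we get:
\[ \E[(g_I-t)_+]\leq1-e^{-u}+\eps-tu=\int_0^u(e^{-w}-t)\,dw+\eps\leq\E[(e^{-U}-t)_+]+\eps\ .\]
The same holds for $g'_J$. Since $\max(a,t)=t+(a-t)_+$, we can replace $g_I$ and $g'_J$ one after the other:
\[ \E[\max(g_I,g'_J)]\leq\E\big[\max(e^{-U},e^{-U'})\big]+2\eps=\int_0^12(1-u)e^{-u}\,du+2\eps=2e^{-1}+2\eps\ .\]
\end{enumerate}
The two parts give $2\Ss\leq2e^{-1}+9\eps$.
\end{proof}

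\begin{proof}[Proof of Theorem~\ref{theo:hardsum}]
It is enough to obtain the bound $e^{-1}+5\eps$ when $1/\eps\geq3$ is an integer. Take $G$ from Proposition~\ref{prop:graph}, and take $(\kappa,\Omega,\mathcal F)$ from Proposition~\ref{prop:cover} applied to $\psi$. Fix a prime $q\geq\eps^{-4}$. Identify the vertices of $G$ with distinct points of $\mathbb F_q^t$, for the smallest possible $t$. Let $\mathrm{Aff}$ be the set of affine maps $\mathbb F_q^t\to\mathbb F_q$. Its size is linear in the number of vertices.

Put $\Y_1=\Y_2:=[\ell]\times\Omega\times\mathrm{Aff}$ and $k_1=k_2=k:=\ell\kappa q$. For a vertex $v$ in class $c$, a set $F\in\mathcal F$ and an element $a\in\mathbb F_q$, define:
\[ H(v,F,a):=\{c\}\times F\times\{f\in\mathrm{Aff}:f(v)=a\}\ .\]
This set has size $m/k$. An input is a pair of triples $(v,F,a),(w,F',a')$ such that $vw$ is an edge of $G$. The two outputs are independent and uniform in $H(v,F,a)$ and $H(w,F',a')$.

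Suppose that $\psi$ is satisfiable. Let $v$ range over one side of the complete bipartite subgraph, $F$ over a partition of $\Omega$ by members of $\mathcal F$, and $a$ over $\mathbb F_q$. The resulting $k$ sets $H(v,F,a)$ partition the output alphabet. The same holds on the other side, and every pair of such triples is an input. Hence $\Ss=1$.

Suppose that $\psi$ is unsatisfiable. We check Proposition~\ref{prop:criterion} with $\Delta=n^2$. Since $\kappa$ is polynomial in $n$, we have $4k/\eps^2\leq\ell^4$, so $G$ is sparse enough. For (a), take $r$ sets and let $n_{c,f}$ be the number of them that meet $\{c\}\times\Omega\times\{f\}$. The average of $n_{c,f}$ over $(c,f)$ is $r/(\ell q)$. By Proposition~\ref{prop:cover} and concavity, the covered fraction is at most:
\[ \E_{c,f}\big[1-e^{-n_{c,f}/\kappa}+\eps\big]\leq1-e^{-r/k}+\eps\ .\]
For (b), a random affine map takes independent uniform values at two distinct points, so the intersection has size at most $m/(kq)$. For (c), the sets attached to a vertex cover at most $m/\ell\leq\eps^4m/n^2$ outputs. Hence $\Ss\leq e^{-1}+5\eps$.
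\end{proof}

\section{The Largest Non-Signaling Advantage}
\label{sec:NS}
The results of this section use no complexity assumption.

\begin{theorem}
\label{theo:NS}
The unassisted and assisted success probabilities compare as follows.
\begin{enumerate}
\item For every $k\geq2$, the infimum of $\Sj(W,k_1,k)/\SjNS(W,k_1,k)$ over all $W$ and $k_1$ is $(1-e^{-1})/k$.
\item The infimum of $\Ss/\SsNS$ over all instances is $e^{-1}$.
\item Every instance satisfies $\Sj\geq(1-e^{-1})m^{-2/3}\SjNS$. For infinitely many $m$, there are instances with $\SjNS=1-o(1)$ and $\Sj=O(m^{-2/3}\log^2m)$.
\end{enumerate}
\end{theorem}

One family of channels is extremal for all three statements. Let $s\to\infty$, let $k_1:=s^2$ and let $2\leq k_2\leq k_1$. Let $W$ be the word channel of a perfect matching with $N:=k_1^7$ edges, with $q_b=k_b$. Thus each input $x$ has its own independent random words $H_1(x)$ and $H_2(x)$. The box in the next proof tests whether each output belongs to the transmitted word. It is a one-shot instance of the authentication strategies of~\cite{YJ26}.

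\begin{proposition}
\label{prop:NSone}
With probability $1-o(1)$, this channel satisfies $\SsNS\geq\SjNS\geq1-1/k_1$.
\end{proposition}
\begin{proof}
Put $\delta:=1/k_1$. Let $\beta(x,y_1,y_2)\in\{0,1\}^2$ be the pair of indicators of $y_1\in H_1(x)$ and $y_2\in H_2(x)$. Let $\pi_{y_1y_2}$ be its empirical distribution over $x$. The expectation $\pi$ of $\pi_{y_1y_2}$ is the product of the Bernoulli laws with parameters $1/k_1$ and $1/k_2$, and all its entries are at least $k_1^{-2}$.

By Hoeffding's inequality, except with probability $4m^2e^{-2k_1}$, all entries of all the $\pi_{y_1y_2}$ exceed those of $\pi$ by at most $k_1^{-3}$. In that case, $\rho_{y_1y_2}:=\pi-(1-\delta)\pi_{y_1y_2}$ is a nonnegative measure of mass $\delta$. Its marginal on bit $b$ depends only on $y_b$. Writing $[\beta]$ for the point mass at $\beta$, define:
\[ \omega_{x,y_1,y_2}:=\frac{k_1k_2}N\Big((1-\delta)\big[\beta(x,y_1,y_2)\big]+\rho_{y_1y_2}\Big)\ .\]
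Let $p_x$ be the total mass of this measure, $r^b_{x,y_b}$ the mass of the event that bit $b$ is $1$, and $r_{x,y_1,y_2}$ the mass of $(1,1)$. The inequalities of Proposition~\ref{prop:LP} hold because $\omega\geq0$. The equalities hold because $\sum_x\omega_{x,y_1,y_2}=k_1k_2\pi$. Finally, $r_{x,y_1,y_2}\geq(1-\delta)k_1k_2/N$ whenever $W(y_1y_2|x)>0$, so $\SjNS\geq1-\delta$. The inequality $\SsNS\geq\SjNS$ follows from $r\leq r^b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:NS}]
The lower bounds in the first two statements are given by Theorem~\ref{theo:one}. So is the lower bound in the third when $\min(k_1,k_2)\leq m^{2/3}$. Otherwise, use as decoding sets $k_1$ random distinct singletons of $\Y_1$ and $k_2$ random distinct singletons of $\Y_2$. With the best encoder, the expected value is at least:
\[ \frac{k_1k_2}{m^2}\sum_{y_1,y_2}\max_xW(y_1y_2|x)\geq m^{-2/3}\,k_1k_2\,\SjNS\ ,\]
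where we used $\sum_xr_{x,y_1,y_2}=1$.

By Proposition~\ref{prop:NSone}, it remains to bound the unassisted success probabilities of the channel above. Fix $\eps$ such that $1/\eps\geq3$ is an integer. For a given set of $r\leq k_1$ inputs, the union of their words $H_1(x)$ covers in expectation a fraction $1-(1-1/k_1)^r=1-e^{-r/k_1}+o(1)$ of $\Y_1$. Changing one of the $rs$ letters changes the size of the union by at most $1$. By McDiarmid's inequality, the fraction exceeds its mean by $\eps/2$ with probability at most $e^{-\eps^2sk_1/2}$. There are at most $(N+1)^{k_1}$ such sets of inputs, and $\log N=o(s)$. So with probability $1-o(1)$:
\begin{equation}
\label{eq:coverage}
\text{any $r\leq k_1$ of the words $H_1(x)$ cover at most $(1-e^{-r/k_1}+\eps)|\Y_1|$ outputs.}
\end{equation}
\begin{enumerate}
\item Let $k_2=k$ be fixed. Call $x$ \emph{exceptional} for $E\subseteq\Y_2$ if $W_2(E|x)>|E|/|\Y_2|+\eps$. By Hoeffding's inequality, this has probability at most $e^{-2\eps^2s}$. Let $t:=\lceil k/\eps^2\rceil$. The probability that some $E$ has $t$ exceptional inputs is at most $2^{sk}N^te^{-2\eps^2st}=o(1)$.

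For any code, at most $kt$ inputs are then exceptional for some $E_j$. Each input contributes at most $1$ to the value in total, because the sets $D_i\times E_j$ are disjoint. By~\eqref{eq:coverage}, the value is at most:
\[ kt+\sum_j\Big(\frac{|E_j|}{|\Y_2|}+\eps\Big)\sum_iW_1(D_i|x_{ij})\leq kt+(1+k\eps)(1-e^{-1}+\eps)k_1\ .\]
Divide by $k_1k$, then let $s\to\infty$ and $\eps\to0$.

\item Let $k_2=k_1=k$. We apply Proposition~\ref{prop:criterion} to the perfect matching, with $\Delta=1$. Condition (a) is~\eqref{eq:coverage}, used on both sides. Two random words agree in more than $\eps^4s$ positions with probability at most $2^sk^{-\eps^4s}=o(N^{-2})$, which gives (b). Condition (c) holds as soon as $k\geq\eps^{-4}$. Hence $\Ss\leq e^{-1}+5\eps$.

\item Keep $k_2=k_1=k$, so that $m=s^3$ and $k=m^{2/3}$. Apply Proposition~\ref{prop:words} on both sides, with $T=O(\log m)$. Given a code, cut its decoding sets into pieces of size at most $s$, using at most $k+m/s=2k$ pieces on each side. The value is at most:
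\[ \frac1{s^2}\sum_{P,P'}\max_x\ |H_1(x)\cap P|\cdot|H_2(x)\cap P'|\ .\]
For $a,b\geq0$, we have $ab\leq T^2+(a-T)_+b+a(b-T)_+$. In the last two terms, we replace the maximum over $x$ by a sum. Proposition~\ref{prop:words} gives:
\[ \sum_x\sum_P\big(|H_1(x)\cap P|-T\big)_+\sum_{P'}|H_2(x)\cap P'|\leq sTm=Tk^2\ ,\]
and the symmetric term has the same bound. The value is thus at most $(4k^2T^2+2Tk^2)/s^2\leq6kT^2$. Hence $\Sj\leq6T^2/k=O(m^{-2/3}\log^2m)$.\qedhere
\end{enumerate}
\end{proof}

\begin{rk}
Dividing the success probability found in Theorem~\ref{theo:ratio} by the guaranteed ratio gives an efficiently computable upper bound on $\Sj$. On the channels of the third statement, this bound is $\tilde O(m^{-1/15})$, while the non-signaling bound tends to $1$.
\end{rk}

\section{Conclusion}
We have found three approximation thresholds for broadcast channel coding. When one receiver has a fixed number $k$ of messages, the threshold is $(1-e^{-1})/k$ unless $\mathrm P=\mathrm{NP}$. Under Hypothesis~\ref{hyp}, it is $e^{-1}$ for the sum success probability, and $\tilde\Theta(m^{-1/2})$ for channels that admit a code of constant joint success probability. The first two thresholds are exactly the worst ratios between unassisted and non-signaling assisted coding. In terms of the alphabet size, that worst ratio is $\tilde\Theta(m^{-2/3})$, and efficient algorithms approximate the unassisted optimum polynomially better.

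We have not determined the exponent of $m$ for instances whose optimum is polynomially small. Under Hypothesis~\ref{hyp}, it lies between $1/2$ and $3/5$. We also do not know whether the exponent $1/3$ is optimal when $k_2=|\Y_2|$. For the sum success probability, our \textrm{NP}-hardness result stops at $1/2$, and it remains open whether quasi-polynomial time allows a ratio larger than $e^{-1}$.

\end{document}
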